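# The Limits of Online Convex Programming for Sequential Probability Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks whether online convex programming can compete with a parametric class of sources when the designer may choose any convex parametrization and any update rule. For Ising models on $\{0,1\}^n$, the answer is no. Every convex parametrization of dimension $D$ wastes $n-O(\log(nDT))$ bits per round over $T$ rounds, even on i.i.d. data from the class, whereas unrestricted strategies waste $O(T^{-1}n^2\log T)$. For exponential families with $D$ arbitrary sufficient statistics, the best possible per-round regret is $n-\log_2 D$ up to lower-order terms, and it is attained by ignoring all but $\log_2 D$ coordinates. A similar impossibility holds for a five-parameter discrete Gaussian family. In the other direction, convex programming succeeds, with no curvature or norm assumption, whenever the marginal polytope has a small extended formulation. For Ising models on a graph, treewidth determines which case occurs.**

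## I. Introduction

In *sequential probability assignment*, a forecaster sees symbols $x_1,\dots,x_T$ from a finite alphabet $\mathcal X$. Before each symbol it announces a distribution $p_t$, and it then pays $-\log p_t(x_t)$ bits. (All logarithms are to base 2.) Its aim is to pay little more than the best member of a comparison class [2].

The problem is hard for high-dimensional binary vectors, $\mathcal X=\{0,1\}^n$. The Krichevsky–Trofimov (KT) predictor [3] needs on the order of $2^n$ rounds. Mixtures and normalized maximum likelihood [4] exploit a parametric comparison class, but require integration or optimization over the whole class. Raginsky, Marcia, Silva and Willett [1], building on [5], [6], proposed a third approach. They predict within an exponential family, where the loss is convex in the parameter, and update the parameter by *online convex programming* (OCP). Their regret bound requires the Fisher information to be bounded away from zero, which excludes strongly dependent, highly compressible sources.

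One might expect this restriction to disappear under a better design. The forecaster could add sufficient statistics, change the update rule, or use an entirely different family with convex loss. We study all such designs at once, and prove the following.

- **No convex program of subexponential size competes with Ising models.** Every convex parametrization of dimension $D$, with every update rule, has per-round redundancy at least $n-O(\log(nDT))$ (Theorem 3.3). For polynomial $D$ and $T$, it saves only $O(\log n)$ bits over guessing uniformly. Unrestricted strategies have vanishing per-round regret once $T\gg n^2\log n$.
- **For exponential families the trade-off is sharp.** With the best choice of $D$ sufficient statistics, the per-round regret is $n-\log D\pm O(\log(nT))$ for $T\ge n^2$ (Theorem 3.5).
- **Five parameters suffice for the obstruction.** It already occurs for Gaussians on a two-dimensional grid (Theorem 3.4).
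- **Extended formulations remove it.** If the marginal polytope has a small extended formulation, gradient descent in a suitable auxiliary family competes with all parameter values (Theorem 4.1). For planar graphs, polynomial-size convex programs exist exactly when the treewidth is $O(\log n)$ (Corollary 4.2).

The lower bounds use no computational assumptions. They hold against constant comparators, and hence also for the tracking regret studied in [1].

Earlier lower bounds for the logarithmic loss concern forecasters that predict inside the comparison class. Grünwald and Kotłowski [7] showed that this costs a constant factor under misspecification. Hazan, Koren and Levy [8] and Marsden, Duchi and Valiant [9] found larger penalties in logistic and other generalized linear models. Foster et al. [10] showed that mixtures avoid the penalty in the logistic case. These results leave open whether a larger convex family would also avoid it.

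Limits that hold for all representations are known for other problems. Daniely, Linial and Shalev-Shwartz [11] treat kernel methods for classification. Feldman, Guzmán and Vempala [12] use statistical queries to rule out bounded convex relaxations of constraint satisfaction problems. Closest in spirit is the work of Chornomaz, Moran and Waknine [13], who bound the dimension of reductions from classification to convex optimization. In our setting no bound on dimension alone is possible, since Ising models are themselves a convex family of dimension $O(n^2)$. We also assume no bound on losses, norms or gradients.

The Fourier estimate in Lemma 3.1 follows the idea behind discrepancy bounds for halfspaces with large weights [14]–[16]. The simplex in the proof of Theorem 3.3 is a barycentric spanner [17]. The new step combines these tools with rare events and Kraft's inequality to control an arbitrary, unbounded convex loss. Section IV uses results and a construction of Aboulker et al. [20]. Treewidth plays a similar role for inference, under complexity assumptions [21].

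## II. Convex codes and prediction strategies

A *convex code of dimension $D\ge1$* consists of a convex set $\Lambda\subseteq\mathbb R^D$ and a loss $\ell:\mathcal X\times\Lambda\to[0,\infty]$ that is convex in its second argument and satisfies Kraft's inequality:

$$\sum_{x\in\mathcal X}2^{-\ell(x,\theta)}\le1\qquad\text{for all }\theta\in\Lambda. \tag{2.1}$$

Every family $\{p_\theta\}$ with convex negative log-likelihood is such a code. Examples are mixtures of $D$ fixed distributions, products of logistic conditional distributions, and exponential families $p_\theta\propto p_0\,2^{\langle\theta,\phi\rangle}$ with arbitrary $p_0$ and $\phi:\mathcal X\to\mathbb R^D$.

A *strategy* is any sequence of maps $\theta_t:\mathcal X^{t-1}\to\Lambda$, $t=1,\dots,T$. The code and the strategy may depend on $T$ and on the comparison class, and there is no limit on memory or computation. For a distribution $q$ on $\mathcal X$, let $\mathbb E_q$ denote expectation under i.i.d. sampling from $q$, and put

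$$L(q)\triangleq\frac1T\sum_{t=1}^T\mathbb E_q\,\ell(x_t,\theta_t),\qquad \theta(q)\triangleq\frac1T\sum_{t=1}^T\mathbb E_q\,\theta_t\in\Lambda .$$

Let $\mathcal F$ be a class of positive distributions that contains the uniform one. The *per-round regret* and *per-round redundancy* are

$$R(\mathcal F)\triangleq\sup_{x^T}\sup_{f\in\mathcal F}\frac1T\sum_{t=1}^T\big[\ell(x_t,\theta_t)+\log f(x_t)\big],\qquad \bar R(\mathcal F)\triangleq\sup_{f\in\mathcal F}\big[L(f)-H(f)\big],$$

where $H$ is entropy. We have $0\le\bar R\le R$, where the first inequality follows from (2.1).

The *Ising class* $\mathcal I_n$ consists of all $f\propto2^{-Q}$ on $\{0,1\}^n$, with $Q$ a polynomial of degree at most two. Without the convexity requirement, normalized maximum likelihood achieves

$$R(\mathcal I_n)\le \frac{n^2\log(T+1)}{T}. \tag{2.2}$$

Indeed, its total regret is $\log\sum_{x^T}\sup_f\prod_tf(x_t)$ [4]. The sufficient statistic takes at most $(T+1)^{n^2}$ values, and the sequences sharing one value contribute at most 1 to the sum.

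Our lower bounds use the strategy only through the following lemma.

**Lemma 2.1.** Suppose $\bar R(\mathcal F)<\infty$, and let $q$ be a distribution on $\mathcal X$.

(a) We have $\sum_xq(x)\ell(x,\theta(q))\le L(q)$. Also $L(q)\le R(\mathcal F)-\sum_x q(x)\log f(x)$ for all $f\in\mathcal F$. If $q$ is in the closure of $\mathcal F$, then $L(q)\le H(q)+\bar R(\mathcal F)$.

(b) For $x\in\mathcal X$, let $q^x\triangleq(1-\frac1{2T})q+\frac1{2T}\delta_x$. Then $\ell(x,\theta(q))\le4T\,L(q^x)$.

(c) For all $x\in\mathcal X$, $\ell(x,\theta(q))\le T\,(R(\mathcal F)+\log|\mathcal X|)$.

*Proof:* For each fixed $x$, Jensen's inequality gives

$$\ell(x,\theta(q))\le\frac1T\sum_{t=1}^T\mathbb E_q\,\ell(x,\theta_t). \tag{2.3}$$

Averaging over $x\sim q$ gives the first claim of (a), and averaging the regret over sequences gives the second. Since $L$ is finite at the uniform distribution, all losses of the strategy are finite. Thus $L$ is a polynomial in $q$, and the third claim follows by continuity.

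For (b), losses are nonnegative, $q^x\ge(1-\frac1{2T})q$, and $q^x(x)\ge\frac1{2T}$. Hence

$$\mathbb E_{q^x}\ell(x_t,\theta_t)\ge\Big(1-\frac1{2T}\Big)^{t-1}\frac1{2T}\,\mathbb E_q\ell(x,\theta_t)\ge\frac1{4T}\,\mathbb E_q\ell(x,\theta_t),$$

and we apply (2.3).

For (c), comparison with the uniform distribution bounds the total loss on every sequence by $T(R+\log|\mathcal X|)$. The same bound then holds for every single loss, and (2.3) applies again. ■

## III. Lower bounds for convex programming

### A. The hard sources

Fix integers $n\ge2$ and $1\le h,m\le n$. Let $M=2^m$ and $[M]=\{0,\dots,M-1\}$. We use a set $Z$ of size $2^h$ and a random integer-valued function $a$ on $Z$, of one of two kinds.

- *Hyperplanes.* Here $Z=\{0,1\}^h$ and $a(z)=\sum_ia_iz_i$. The $a_i$ are independent and uniform on $\{0,\dots,A-1\}$, with $A=\lceil M/n^2\rceil$.
- *Lines.* Here $Z=[2^h]$, and we assume $M\ge n2^h$. We set $a(z)=\lfloor\alpha z+\xi\rfloor$, where $\alpha$ and $\xi$ are independent and uniform on $[0,A)$ and $[0,1)$, with $A=\lfloor M/(n2^h)\rfloor$.

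In both cases $0\le a(z)<M/n$. Let $b$ be uniform on $[M]$ and independent of $a$. Call $(a,b)$ *admissible* if $b\le M-M/n$, which has probability at least $1/2$. For an admissible pair, let $q_{a,b}$ be the uniform distribution on

$$\{(z,a(z)+b):z\in Z\}\subseteq Z\times[M].$$

Its entropy is $h$.

For a function $g$ on $Z\times[M]$, define

$$(\mathsf Sg)(a,b)\triangleq2^{-h}\sum_{z\in Z}g(z,a(z)+b),\qquad(\Delta_ug)(z,y)\triangleq g(z,y+u)-g(z,y),$$

with addition modulo $M$. Norms are $L^2$ norms under the uniform distribution on $Z\times[M]$ and under the law of $(a,b)$. The adjoint of $\mathsf S$ is

$$(\mathsf S^*\lambda)(z,y)=\mathbb E_a\,\lambda\big(a,(y-a(z))\bmod M\big).$$

**Lemma 3.1.**

(a) For both kinds of $a$, if $|u|\le M2^{-h}$, then $\|\Delta_u\mathsf S^*\|^2\le14n^32^{-h}$.

(b) For hyperplanes, let $\Delta=K^{-1}\sum_{u=0}^{K-1}\Delta_u$, and let $\psi_1,\dots,\psi_N$ be orthonormal. Then

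$$\sum_{i=1}^N\|\mathsf S\Delta\psi_i\|^2\le80n^9(K/M)^2+8N2^{-h}.$$

*Proof:* Write $e(t)=\exp(2\pi\mathrm it)$ and expand $g(z,y)=\sum_jg_j(z)e(jy/M)$ over $-M/2<j\le M/2$. Averaging over $b$ removes the cross terms, so

$$\|\mathsf Sg\|^2=4^{-h}\sum_j\sum_{z,z'}g_j(z)\overline{g_j(z')}\,G_j(z,z'),\qquad G_j(z,z')\triangleq\mathbb E\,e\Big(\frac{j(a(z)-a(z'))}M\Big).$$

Thus $\mathsf S^*\mathsf S$ is block diagonal in $j$. Its $j$th block is positive semidefinite, has trace 1, and has norm $\rho_j=2^{-h}\|G_j\|\le1$. The operator $\Delta_u$ acts on this block as the scalar $e(ju/M)-1$, of modulus at most $\min\{2,2\pi|ju|/M\}$.

We bound $\|G_j\|$ by its largest absolute row sum. If $U$ is uniform on $A'$ consecutive integers and $j\ne0$, summing a geometric series gives

$$|\mathbb E\,e(jU/M)|\le\frac{M}{2A'|j|}. \tag{3.1}$$

For hyperplanes, (3.1) gives $|G_j(z,z')|\le(n^2/(2|j|))^{\nu}$, where $\nu$ is the Hamming distance between $z$ and $z'$. Each row sum is therefore at most $\exp(n^3/(2|j|))$, and

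$$\rho_j\le2^{1-h}\qquad\text{for }|j|\ge n^3. \tag{3.2}$$

For lines, let $\nu=z-z'>0$, and write $\{\cdot\}$ for the fractional part. Then

$$a(z)-a(z')=\lfloor\alpha\nu\rfloor+\big\lfloor\{\alpha\nu\}+\{\alpha z'+\xi\}\big\rfloor .$$

The first term is uniform on $A\nu$ consecutive integers. It is independent of the second, because it is independent of $\{\alpha\nu\}$ and because $\{\alpha z'+\xi\}$ is independent of $\alpha$. Since $A\ge M/(2n2^h)$, (3.1) gives $|G_j(z,z')|\le n2^h/(\nu|j|)$. Using $\sum_{1\le\nu<2^h}1/\nu\le h$, we get $\rho_j\le2^{-h}+2nh/|j|$.

In both cases, $\rho_j\le2^{1-h}+n^3/|j|$ for all $j\ne0$. Hence

$$\|\Delta_u\mathsf S^*\|^2=\max_j\rho_j|e(ju/M)-1|^2\le8\cdot2^{-h}+4\pi n^3|u|/M,$$

which proves (a).

For (b), split $\Delta^*\mathsf S^*\mathsf S\Delta$ into the blocks with $|j|<n^3$ and the remaining blocks. The first part has trace at most $2n^3(2\pi n^3K/M)^2$. The second has norm at most $8\cdot2^{-h}$, by (3.2). The sum in (b) is at most this trace plus $N$ times this norm. ■

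### B. Arbitrary convex codes

The next lemma is the main step. For each point $x$, we average the parameters assigned to the sources whose support contains $x$. If those parameters give $x$ a short code length, so does their average, by convexity. By Lemma 3.1, the average hardly changes as $x$ moves through a long window. A single parameter would then give short code lengths to most of the window, which Kraft's inequality forbids.

**Lemma 3.2.** Consider either kind of $a$, and a convex code on an alphabet containing $Z\times[M]$. Let $B\ge2$, and let $v_0,\dots,v_d\in\Lambda$ satisfy $\ell(x,v_i)\le B$ for all $i$ and all $x\in Z\times[M]$. Suppose that each admissible pair is assigned a point

$$\theta_{a,b}=\sum_{i=0}^d\lambda_i(a,b)v_i\in\Lambda,\qquad\sum_i\lambda_i(a,b)=1,\qquad|\lambda_i(a,b)|\le1 .$$

If $14n^4B^2(d+1)^3\le2^h\le M$, then some admissible pair satisfies

$$\sum_xq_{a,b}(x)\,\ell(x,\theta_{a,b})\ge m-h-7. \tag{3.3}$$

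*Proof:* We may assume $m-h>7$, so that $n>7$. Set $\lambda_i=0$ on inadmissible pairs. Let $g_i=\mathsf S^*\lambda_i$ and $g=(g_0,\dots,g_d)$. Throughout, $x=(z,y)$ is uniform on $Z\times[M]$.

Call $x$ *interior* if $M/n\le y\le M-M/n$. Since $M\ge n$, this fails with probability at most $3/n$. For interior $x$, every pair $(a,y-a(z))$ is admissible, so

$$\theta_x\triangleq\mathbb E_a\,\theta_{a,y-a(z)}=\sum_ig_i(x)v_i\in\Lambda,\qquad\sum_ig_i(x)=1 .$$

Divide each set $\{z\}\times[M]$ into *windows* of $K=2^{m-h}$ consecutive points. Let $\bar g(x)$ be the mean of $g$ over the window containing $x$. A variance is half the mean squared difference of two independent copies. Since $\|\lambda_i\|\le1$, Lemma 3.1(a) therefore gives

$$\mathbb E\,|g(x)-\bar g(x)|^2\le\frac1{2K}\sum_{|u|<K}\sum_i\|\Delta_ug_i\|^2\le14(d+1)n^32^{-h}\le\frac{\delta^2}n,$$

where $|\cdot|$ is the Euclidean norm and $\delta\triangleq1/(B(d+1))$. Call $x$ *good* if it is interior and $|g(x)-\bar g(x)|\le\delta$. By Markov's inequality, $x$ is good with probability $\gamma\ge1-4/n$.

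Fix a window containing a good point $x_0$. Put $\eta=2/B$ and

$$\theta^\circ=(1-\eta)\theta_{x_0}+\frac\eta{d+1}\sum_iv_i\in\Lambda .$$

For every good $x$ in this window,

$$\theta^\circ=(1-\eta)\theta_x+\eta\sum_i\mu_iv_i,\qquad\mu_i=\frac1{d+1}+\frac{1-\eta}\eta\big(g_i(x_0)-g_i(x)\big).$$

The $\mu_i$ sum to 1. They are nonnegative because $|g_i(x_0)-g_i(x)|\le2\delta=\eta/(d+1)$. Convexity now gives

$$\ell(x,\theta^\circ)\le\ell(x,\theta_x)+\eta B=\ell(x,\theta_x)+2 .$$

By (2.1) at $\theta^\circ$, the sum of $2^{-\ell(x,\theta_x)}$ over the good points of the window is at most 4. Summing over windows gives $\mathbb E[2^{-\ell(x,\theta_x)}\mid\text{good}]\le4/(\gamma K)$. By Jensen's inequality,

$$\mathbb E\big[\mathbf 1_{\rm good}\,\ell(x,\theta_x)\big]\ge\gamma\log\frac{\gamma K}4\ge\Big(1-\frac4n\Big)(m-h)-3\ge m-h-7. \tag{3.4}$$

Finally, average the left side of (3.3) over $(a,b)$, counting inadmissible pairs as zero. The variable $y=(a(z)+b)\bmod M$ is uniform and independent of $(a,z)$, so this average is at least

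$$\mathbb E\big[\mathbf 1_{\rm good}\,\mathbb E_a\,\ell(x,\theta_{a,y-a(z)})\big].$$

By convexity, this is at least the left side of (3.4). Some admissible pair attains at least the average. ■

The lemma needs bounded losses at only $d+1$ parameters. For Ising models, rare events within the class force this bound.

**Theorem 3.3.** For every convex code of dimension $D$ on $\{0,1\}^n$, every horizon $T$ and every strategy,

$$R(\mathcal I_n)\ge\bar R(\mathcal I_n)\ge n-10\log D-6\log T-18\log n-51. \tag{3.5}$$

*Proof:* We may assume $\bar R\le n$. Put

$$B=8nT,\qquad k=\lceil\log(D+2)\rceil,\qquad h=\big\lceil\log\big(14n^4B^2(D+1)^3\big)\big\rceil,\qquad m=n-k-h .$$

Then $k\le\log D+2$ and

$$h\le3\log D+2\log T+6\log n+14. \tag{3.6}$$

It suffices to show $\bar R\ge m-2h-7$. Since $\bar R\ge0$, we may assume $m\ge h$.

Write $x=(s,z,y)$, where $s\in\{0,1\}^k$, $z\in\{0,1\}^h$, and $y\in[M]$ is the integer encoded by the last $m$ bits. We use hyperplanes. For $\sigma\in\{0,1\}^k$ and admissible $(a,b)$, let $q_{\sigma,a,b}=\delta_\sigma\times q_{a,b}$.

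*Step 1: rare events.* Let $q=q_{\sigma,a,b}$, and let $x'=(s',z',y')$ be any point with $s'\ne\sigma$. We claim that every mixture of $q$ and $\delta_{x'}$ lies in the closure of $\mathcal I_n$.

Choose $i$ with $s'_i\ne\sigma_i$. Put $\chi=|s_i-\sigma_i|$ and $c=y'-a(z')-b$, and define

$$Q(x)=\sum_j\big(s_j-\sigma_j-\chi(s'_j-\sigma_j)\big)^2+\chi\sum_j|z_j-z'_j|+\big(y-a(z)-b-c\chi\big)^2 .$$

Each of $\chi$, $|z_j-z_j'|$, $y$ and $a(z)$ is affine in the bits of $x$. Hence $Q$ is a quadratic polynomial with nonnegative integer values. Its zeros with $\chi=0$ form the support of $q$, and its only zero with $\chi=1$ is $x'$.

As $\kappa\to\infty$, the Ising model proportional to $2^{-\kappa Q+\tau\chi}$ converges to the mixture of $q$ and $\delta_{x'}$ with odds $2^h:2^\tau$. Varying $\tau$ proves the claim. In particular, $q$ and $q^{x'}$ lie in the closure, and Lemma 2.1(a),(b) gives

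$$\ell(x',\theta(q_{\sigma,a,b}))\le4T(n+\bar R)\le B\qquad\text{whenever }s'\ne\sigma. \tag{3.7}$$

*Step 2: a spanning simplex.* The finitely many points $\theta(q_{\sigma,a,b})$ span an affine space of dimension $d\le D$. Among them, choose $v_0,\dots,v_d$ spanning a simplex of largest $d$-dimensional volume. Replacing $v_i$ by another point multiplies the volume by the absolute value of that point's $i$th barycentric coordinate. Hence all barycentric coordinates of all the points lie in $[-1,1]$.

Each $v_i$ comes from a source with some label $\sigma^{(i)}$. Since $2^k>d+1$, there is a label $\sigma$ different from all of these. By (3.7), $\ell(x,v_i)\le B$ for every $i$ and every $x$ in the block $\{\sigma\}\times Z\times[M]$.

*Step 3: conclusion.* Apply Lemma 3.2 to this block, with $\theta_{a,b}=\theta(q_{\sigma,a,b})$. Together with Lemma 2.1(a), it gives a pair for which

$$m-h-7\le L(q_{\sigma,a,b})\le h+\bar R .$$

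This proves (3.5). ■

Thus even a per-round redundancy of $n/2$ requires $DT\ge2^{\Omega(n)}$. The exponential cost of the KT predictor is shared by every convex method, although the comparison class has only $O(n^2)$ parameters.

**Remark 3.1.** The proof also applies to any estimator $\hat\theta(x^T)\in\Lambda$, with $\theta(q)=\mathbb E_q\hat\theta$ and $L(q)=\mathbb E_q\ell(x_{T+1},\hat\theta)$. So (3.5) bounds the worst-case Kullback–Leibler risk of learning an Ising model with any convex hypothesis class. If the code changes with $t$ according to a fixed schedule, the bound holds with $DT$ in place of $D$. To see this, use the convex code $T^{-1}\sum_t\ell_t(x,\theta_t)$ and the point $\theta(q)=(\mathbb E_q\theta_t)_{t\le T}$, for which (2.3) still holds.

**Remark 3.2.** Strong interactions are necessary. If the Ising coefficients are bounded by $\beta$, gradient descent within the class has per-round regret $O(n^2\beta/\sqrt T)$ [5]. However, a polynomial dependence on $\beta$ is unavoidable: for $\beta\le4^n$, every convex code has redundancy at least $\frac12\log\beta-O(\log(nDT))$ against this bounded class.

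To see this, assume $T\le2^n$ and $\bar R\le n$, and run the proof on the first $n'=\frac12\log(\beta/n)-O(1)$ bits. Add the sum of the other bits to $Q$, and take $\kappa=3n$ instead of the limit. (For $q$ itself, also add $\chi$ to $Q$ and set $\tau=0$.) Each source $\tilde q$ used in the proof then satisfies $f\ge(1-4^{-n})\tilde q$ for an Ising model $f$ with coefficients $O(n4^{n'})$. Hence $L(\tilde q)\le(1-4^{-n})^{-T}L(f)\le H(\tilde q)+\bar R+O(1)$, which is all the proof requires.

The obstruction does not require many parameters. Let $\mathcal G_n$ consist of all $f\propto2^{-Q}$ on the grid $[2^n]^2$, with $Q(z,y)$ a convex polynomial of degree at most two. Its five sufficient statistics, summed over $T$ rounds, take at most $(T4^n)^5$ joint values. As in (2.2), an unrestricted strategy therefore has per-round regret at most $5(2n+\log T)/T$.

**Theorem 3.4.** For every convex code of dimension $D$ on $[2^n]^2$ and every strategy,

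$$R(\mathcal G_n)\ge n-6\log D-4\log T-12\log n-40 .$$

*Proof:* Take $B$ and $h$ as in the preceding proof, and put $m=n$. By (3.6), it suffices to prove $R\ge n-2h-12$. We may assume $R\le n$ and $n>2h$. Then $M\ge n2^h$, so we can use lines.

Let $\theta_{a,b}=\theta(q_{a,b})$, and choose a simplex of largest volume among these points. By Lemma 2.1(c), all losses at its vertices are at most $B$. Lemmas 3.2 and 2.1(a) give an admissible pair with $L(q_{a,b})\ge n-h-7$.

Write $a(z)=\lfloor\alpha z+\xi\rfloor$, and let $f\propto2^{-Q}$ with

$$Q(z,y)=(z/2^h)^2+(y-\alpha z-\xi-b)^2 .$$

On the support of $q_{a,b}$ we have $Q\le2$. Since $\sum_{i\ge0}2^{-i^2}\le2$, the normalizing sum is at most $(2\cdot2^h)\cdot4$. Thus $-\log f\le h+5$ on this support, and Lemma 2.1(a) gives $L(q_{a,b})\le R+h+5$. ■

### C. The sharp trade-off for exponential families

For the codes used in [1], we can determine the coefficient of $\log D$.

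**Theorem 3.5.** Let $1\le D<2^n$. Let $R^*$ be the infimum of $R(\mathcal I_n)$ over all exponential families on $\{0,1\}^n$ with at most $D$ sufficient statistics, and over all strategies in them. Then

$$n-\log D-3\log T-8\log n-15\;\le\;R^*\;\le\;n-\log D+1+\frac{n^2\log(T+1)}T .$$

*Proof:* For the upper bound, put $k=\lfloor\log(D+1)\rfloor$. Consider the products of an arbitrary positive distribution on the first $k$ bits with the uniform distribution on the rest. They form an exponential family with $2^k-1\le D$ statistics. On the first $k$ bits, use the marginal of the normalized maximum likelihood prediction. This adds at most $n-k$ bits to each loss, so (2.2) gives the bound.

For the lower bound, fix a family and a strategy with $R\le n$. The reference density $p_0$ must then be positive. Every function $\ell(\cdot,\theta)$ lies in the span $\mathcal W$ of $1,\log p_0,\phi_1,\dots,\phi_D$, which has dimension at most $D+2$. Put

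$$B=2nT,\qquad h=\lceil\log(8(D+2)B^2)\rceil,\qquad m=n-h,\qquad\log K=m-\lceil\log(9n^5B)\rceil .$$

It suffices to prove $R\ge\log K-2$, so we may assume $K\ge1$. Identify $\{0,1\}^n$ with $Z\times[M]$ and use hyperplanes.

Let $\{\psi_i\}$ be an orthonormal basis of $\mathcal W$. Lemma 3.1(b) gives $\sum_i\|\mathsf S\Delta\psi_i\|^2\le2/B^2$. Admissible pairs have probability at least $1/2$, so one of them satisfies

$$\sum_i|(\mathsf S\Delta\psi_i)(a,b)|^2\le4/B^2 .$$

For this pair, let $g=\ell(\cdot,\theta(q_{a,b}))\in\mathcal W$. Lemma 2.1(c) gives $\|g\|\le B$. By the Cauchy–Schwarz inequality, $|(\mathsf S\Delta g)(a,b)|\le2$.

The source $q_{a,b}$ is the limit of the Ising models proportional to $2^{-\kappa(y-a(z)-b)^2}$. Lemma 2.1(a) therefore gives $(\mathsf Sg)(a,b)\le h+R$.

On the other hand, $(\mathsf Sg+\mathsf S\Delta g)(a,b)$ is the mean of $g$ over $K2^h$ distinct points. By (2.1) and Jensen's inequality, this mean is at least $h+\log K$. Hence $h+\log K\le h+R+2$. ■

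In particular, if $T=2^{o(n)}$, then per-round regret $o(n)$ requires $2^{n-o(n)}$ sufficient statistics.

## IV. When convex programming succeeds

Let $|\mathcal X|\le2^n$ and $\phi:\mathcal X\to\{0,1\}^k$. Let $\mathcal F$ consist of all $f\propto2^{\langle\theta,\phi\rangle}$ with $\theta\in\mathbb R^k$. Its *marginal polytope* $P$ is the convex hull of $\phi(\mathcal X)$, and we assume that $P$ is not a single point.

An *extended formulation of size $r$* expresses $P$ as an affine image of a polytope with $r$ facets. By Yannakakis's theorem [18], the matrix of slacks of the vertices of $P$ in its facet inequalities is then a product of two nonnegative matrices with inner dimension $r$. We use the factors to build new sufficient statistics. The truncation step below follows an idea of Straszak and Vishnoi [22].

**Theorem 4.1.** Suppose $P$ has an extended formulation of size $r$, and let $0<\epsilon\le1$. There is an exponential family with $D=\mathrm{poly}(r,k,n,1/\epsilon)$ binary statistics in which projected gradient descent achieves

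$$R(\mathcal F)\le\frac\epsilon2+\frac{D\,(n+\log(8n/\epsilon))}{\sqrt T}.$$

*Proof:* Delete coordinates of $\phi$ that are affine functions of the others, so that $P$ is full-dimensional. The slack of $\phi(x)$ in a facet $F$ can be written, up to sign, as a $(k+1)\times(k+1)$ determinant with binary entries. We may thus take it to be an integer $s_F(x)\in[0,\Gamma]$, where $\Gamma=(k+1)!$. Every $\phi(x)$ is a vertex of $P$, so

$$s_F(x)=\sum_{i=1}^rU_{Fi}V_i(x),\qquad U_{Fi},V_i(x)\ge0 .$$

Discard factors $V_i$ that vanish identically, and rescale so that $\max_xV_i(x)=1$. Then $U_{Fi}\le\Gamma$.

Put $\delta=\epsilon/(8n)$. Define $V_i'(x)=0$ if $V_i(x)<\delta/(r\Gamma)$. Otherwise, let $V'_i(x)$ be $V_i(x)$ rounded down to a power of $1-\delta$. The resulting sums $s_F'=\sum_iU_{Fi}V_i'$ satisfy $(1-\delta)s_F-\delta\le s_F'\le s_F$. Each slack is either zero or at least 1, so

$$(1-2\delta)s_F\le s_F'\le s_F. \tag{4.1}$$

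Let $\psi$ be the vector of indicators of the nonzero level sets of all the $V_i'$. Its dimension satisfies $D\le r(2+\delta^{-1}\ln(r\Gamma/\delta))$. Our family is $p_\theta\propto2^{-\langle\theta,\psi\rangle}$, with $\Lambda=[0,J]^D$ and $J=n+\log(1/\delta)$.

Fix $f\in\mathcal F$. Write $f=2^{-E}/Z_f$, where $E$ is affine in $\phi$ and $\min E=0$, so that $Z_f\ge1$. By Farkas's lemma, $E$ is a nonnegative combination of the $s_F$. By (4.1), there is a vector $\theta'\ge0$ with $(1-2\delta)E\le\langle\theta',\psi\rangle\le E$. Truncate its coordinates at $J$ to obtain $\theta\in\Lambda$. Since $\psi$ is binary,

$$\min\{(1-2\delta)E,\,J\}\le\langle\theta,\psi\rangle\le E .$$

Hölder's inequality then gives

$$\sum_x2^{-\langle\theta,\psi(x)\rangle}\le2^{2\delta n}Z_f^{1-2\delta}+\delta\le2^{4\delta n}Z_f .$$

Therefore $-\log p_\theta(x)\le-\log f(x)+\epsilon/2$ for every $x$.

Start from $\theta_1=0$, and let $\theta_{t+1}$ be the Euclidean projection onto $\Lambda$ of

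$$\theta_t-\frac J{\sqrt T}\big(\psi(x_t)-\mathbb E_{p_{\theta_t}}\psi\big).$$

Projected gradient descent with step size $\lambda$ has total regret at most $\|\theta-\theta_1\|^2/(2\lambda)+\frac\lambda2\sum_t\|\nabla\ell(x_t,\theta_t)\|^2$ against $\theta$ [5]. Here $\|\theta\|^2\le J^2D$, and each gradient has squared norm at most $D$. The total regret against $p_\theta$ is thus at most $JD\sqrt T$. ■

The theorem bounds dimension and horizon. It makes no claim about the cost of computing $\mathbb E_{p_\theta}\psi$. Combined with Theorem 3.3, it also recovers the exponential lower bound of Fiorini et al. [19] on extended formulations of the correlation polytope.

Now let $G$ be a graph on $n$ vertices. Call a polynomial *$G$-quadratic* if it is affine in the variables $x_v$ and the products $x_ux_v$ over edges $uv$. Let $\mathcal I(G)$ be the corresponding class of Ising models. Let $N(G)$ be the least $N$ such that some convex code and strategy, with $D,T\le N$, achieve $R(\mathcal I(G))\le1$.

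**Corollary 4.2.** There are absolute constants $c,C>0$ such that every graph $G$ with $n\ge2$ vertices and treewidth $w$ satisfies

$$c\,w^{1/10}-C\le\log N(G)\le C\,(w+\log n).$$

For graphs excluding a fixed minor, the lower bound improves to $c'w-C$, where $c'>0$ depends on that minor. The same bounds hold with redundancy in place of regret.

*Proof:* The marginal polytope of $\mathcal I(G)$ has an extended formulation of size $2^{O(w+\log n)}$ [20, Theorem 1]. Theorem 4.1 gives the upper bound.

For the lower bound we adapt the grid construction of [20], arranging that all auxiliary spins are uniquely determined. Say that $G$ *simulates $n'$ spins* if there is an injection $\iota:\{0,1\}^{n'}\to\{0,1\}^n$ with two properties:

1. Its image is the zero set of a nonnegative $G$-quadratic penalty.
2. Every quadratic polynomial in $\omega\in\{0,1\}^{n'}$ is a $G$-quadratic function of $\iota(\omega)$.

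Letting the weight of the penalty tend to infinity shows that $\iota$ maps $\mathcal I_{n'}$ into the closure of $\mathcal I(G)$, and it preserves entropy. Restrict the code and the strategy to the image of $\iota$. By Lemma 2.1(a), the restriction has redundancy at most 1 against $\mathcal I_{n'}$. Theorem 3.3 then gives $\log N(G)\ge n'/20-O(1)$.

Simulation passes from a minor of $G$ to $G$ itself. It suffices to add penalties $(x_u-x_v)^2$ on contracted edges and $x_v$ on deleted vertices.

We next show that a grid of side $O(n')$ simulates $n'$ spins. Take $n'$ horizontal and $n'$ vertical wires, and enforce equality along each wire. Where the $i$th horizontal and $i$th vertical wires meet, force them to agree. At every other intersection, insert the standard planar crossover circuit, made of three XOR gates, each built from four NAND gates [23]. Its first NAND gate makes the product of the two crossing bits available as an affine function of a spin.

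A NAND gate with inputs $x,y$ and output $o$ is enforced on a triangle by the penalty

$$xy+(3-2x-2y)(1-o).$$

This is nonnegative and vanishes exactly when $o=1-xy$. The $n'$ wire values thus determine all the spins. Each intersection is a fixed planar graph with four terminals on its outer face. It is therefore a minor of a constant-size grid with one terminal at the middle of each side, and joining these grids proves the claim.

Finally, a graph of treewidth $w$ has a grid minor of side $\Omega(w^{1/10})$ [24]. If it excludes a fixed minor, the side is $\Omega(w)$ [25]. ■

For example, the Ising model on a $g\times g$ lattice has $N(G)=2^{\Theta(g)}$. For general graph sequences, $N(G)$ is quasipolynomial in $n$ if and only if the treewidth is polylogarithmic.

## V. Summary

Convexity is a statistical restriction on sequential probability assignment. Ising models and bivariate discrete Gaussians have small minimax regret, yet no convex parametrization of subexponential dimension competes with them within a subexponential horizon. For Ising models this holds even on well-specified data. Against that class, an exponential family with $D$ statistics does essentially no better in worst-case regret than one that models $\log D$ coordinates and ignores the rest. Small extended formulations restore the guarantees of OCP without curvature assumptions, and treewidth marks the boundary for Ising models on graphs.

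Two quantitative questions remain open. For general convex codes, the optimal coefficient of $\log D$ lies between 1 and 10. For general graphs, we do not know whether $w^{1/10}$ in Corollary 4.2 can be replaced by $w$.
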